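# Functional Calibration without Design Weights: The Minimax Cost of Tied Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Mao and Kim (2022) estimate a population mean at the rate $n^{-1/2}$ by calibrating a large non-probability sample to a reference sample of size $n$ with known design weights. We determine what can be achieved when there are no design weights and no identifiers. The two samples are selected independently given the covariates. The regression function and the normalized selection probabilities lie in a tensor product Sobolev ball of order $l$, and the latter are bounded away from zero. The covariate distribution is arbitrary, except that the expected number of the $N$ population units taking any one value is at most $\lambda\ge1$. If $n\le N^\gamma$ for some $\gamma<(2l+1)/(2l+2)$, the minimax error has exact order
$$\min\{1,\ \lambda/\sqrt n,\ \sqrt{N\lambda}/n\}.$$
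In this range, design weights can be dropped with no loss of rate if and only if $\lambda$ is bounded, and consistent estimation is possible if and only if $\lambda=o\{\max(\sqrt n,n^2/N)\}$. The rate is attained by calibration weights that do not involve the response.

*Keywords:* Capture–recapture; Data integration; Minimax lower bound; Record linkage; Reproducing kernel Hilbert space.

## 1 Introduction

Administrative files and volunteer panels can cover a large share of a population, but their selection mechanisms are unknown. The resulting bias is usually corrected with a small reference sample that records the same covariates. The reference sample is the expensive part of this arrangement, because it must be drawn with known probabilities.

Available corrections include propensity weighting (Elliott and Valliant, 2017) and doubly robust estimation (Chen, Li and Wu, 2020). Kim and Tam (2021) also use membership of the reference units in the large file. Building on Wong and Chan (2018), Wang, Mao and Kim (2022) calibrate uniformly over a reproducing kernel Hilbert space (RKHS). They obtain the rate $n^{-1/2}$ without a parametric model. All these methods use the design weights of the reference sample.

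We ask how far that requirement can be removed. The starting point is a simplification in Wang et al. (2022), who treat the covariate vectors of the two samples as distinct. Their large sample contains a fixed fraction of the population, so it also contains a fixed fraction of an independently selected reference sample. These units produce ties between the two files, and the ties carry information on the selection mechanism. Different units also tie when covariates are rounded or coarsened. If $\lambda$ units share each value, only about one tied pair in $\lambda$ is a true match.

We find the exact cost of this ambiguity, under the assumptions summarized in the abstract. Up to the point where estimation becomes impossible, losing the design weights divides the effective reference sample size by
$$\lambda\min(\lambda,N/n).$$
The lower bound holds for all $n$ up to a fixed fraction of $N$. It holds even when the regression function is known and the selection probabilities have one unknown parameter. The matching upper bound allows all three functions to be unknown.

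The closest earlier work falls into three groups.

* With linked records, conditionally independent lists identify capture probabilities (Huggins, 1989; Alho, 1990), and Das, Kennedy and Jewell (2021) give a nonparametric efficiency theory. We use the same identifying idea. Dasylva, Goussanou and Nambeu (2021) allow linkage errors. Račinskij, Smith and van der Heijden (2019) avoid linkage within a parametric matching model. They assess their estimator by simulation and leave non-uniform matching variables for further study.
* Our counts of tied records form a two-visit $N$-mixture model (Royle, 2004). Moment estimators for parametric versions are discussed by Dennis, Morgan and Ridout (2015), and their fragility by Barker et al. (2018). Here the abundances have no parametric law.
* The broken sample problem concerns detecting dependence between unlinked files (Bai and Hsing, 2005). The sharp thresholds of Jiao, Wu and Xu (2025) assume a known distribution. In our problem, the corresponding calculation with known covariate frequencies gives only the lower bound $(\lambda/n)^{1/2}$.

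To our knowledge, the minimax rate with unknown covariate frequencies has not been obtained before.

Section 2 describes the model, Section 3 constructs the weights, and Section 4 states the bounds. Section 5 discusses limitations. Complete proofs are in the Supplementary Material.

## 2 Motivation

### 2.1 Basic setup

Let $(x_i,y_i,\delta_{A,i},\delta_{B,i})$, $i=1,\dots,N$, be independent and identically distributed. The covariate $x_i$ has law $F$ on $\mathcal X=[0,1]^d$, and
$$y_i=m(x_i)+\epsilon_i,\qquad E(\epsilon_i\mid x_i)=0.$$
The binary indicators define the samples $A=\{i:\delta_{A,i}=1\}$ and $B=\{i:\delta_{B,i}=1\}$. Their selection probabilities given $x_i=x$ are $\pi_A(x)$ and $\pi_B(x)$. The target is $\bar Y_N=N^{-1}\sum_{i=1}^Ny_i$.

We observe only the two unordered lists, with multiplicities, described in Table 1. Write $f=n/N$, where $1\le n\le N$ is the nominal size of $B$.

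**Table 1.** Available data.

| Sample | Order of size | Records | Design weights | Identifiers |
|---|---|---|---|---|
| $A$ | $N$ | $(x_i,y_i)$ | No | No |
| $B$ | $n$ | $x_i$ | No | No |

### 2.2 Calibration through the overlap

Call $(x_1,\dots,x_N)$ the frame, and let $E_X$ denote expectation given the frame. Under conditionally independent selection, the total of a function $u$ over $A\cap B$ has conditional mean
$$O(u)=\sum_{i=1}^N\pi_A(x_i)\pi_B(x_i)u(x_i).$$
The ideal weight $\omega=1/\pi_A$ therefore satisfies
$$O(\omega u)=E_X\sum_{i\in B}u(x_i). \tag{2.1}$$
This is a calibration equation whose right side needs no design weights. It remains to estimate $O$.

Let $N(z)$, $a(z)$ and $b(z)$ count the units with covariate value $z$ in the population, in $A$ and in $B$. Put $q=\pi_B/(f\pi_A)$. Given the frame, $a(z)$ and $b(z)$ are independent binomials. Suppressing $z$, we have
$$E_X\{ab-fq\,a(a-1)\}=E_X\Big\{ab-\frac{b(b-1)}{fq}\Big\}=N(z)\pi_A\pi_B. \tag{2.2}$$
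Thus ties within either sample can be used to remove the false matches between the samples.

### 2.3 Assumptions

Fix an integer $l\ge1$. As in Wang et al. (2022), let $\mathcal H=\bigotimes_{j=1}^dW^{l,2}[0,1]$. We use the norm
$$\|u\|_{\mathcal H}^2=\sum_{\alpha\in\{0,\dots,l\}^d}\|\partial^\alpha u\|_{L^2}^2.$$
Its kernel satisfies $K(x,x)\le\kappa^2$ for a constant $\kappa$. For $M\ge1$, let $\mathcal G(M)=\{u:\|u\|_{\mathcal H}\le M,\ u\ge1/M\}$. Fix $M$, and let $1\le\lambda\le N$.

* **A1.** Given $x_i$, the indicator $\delta_{A,i}$ is independent of $(y_i,\delta_{B,i})$.
* **A2.** $\|m\|_{\mathcal H}\le M$ and $E(\epsilon_i^2\mid x_i)\le M^2$.
* **A3.** The functions $\pi_A$ and $\pi_B/f$ belong to $\mathcal G(M)$.
* **A4.** $NF(\{z\})\le\lambda$ for every $z\in\mathcal X$.

Assumption A1 permits selection into $B$ to depend on the response. The condition on $\pi_A$ in A3 follows from the positivity and smoothness conditions of Wang et al. (2022), and we impose the analogous condition on $B$. By Lemma S1, there is a constant $M_1=M_1(d,l,M)$ such that $\omega$, $q$ and $f/\pi_B$ belong to $\mathcal G(M_1)$.

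Assumption A4 is the only restriction on $F$, which may change with $N$. Every atomless distribution satisfies it with $\lambda=1$.

## 3 Proposed method

The first estimator of $O$ predicts the number of false matches by an undersmoothed ridge regression within $A$:
$$\hat g=\arg\min_{g\in\mathcal H}\Big[\frac1N\sum_{i\in A}\{a(x_i)-1-g(x_i)\}^2+\frac1n\|g\|_{\mathcal H}^2\Big],$$
$$\hat O_1(u)=\sum_{i\in B}\{a(x_i)-\hat g(x_i)\}u(x_i). \tag{3.1}$$

The second averages the two expressions in (2.2), which cancels the first-order effect of estimating $q$. We estimate $q$ by the least squares criterion of Kanamori, Hido and Sugiyama (2009):
$$\hat q\in\arg\min_{g\in\mathcal G(M_1)}\Big\{\frac1N\sum_{i\in A}g(x_i)^2-\frac2n\sum_{i\in B}g(x_i)\Big\}.$$
Summing over distinct observed values, define
$$\hat O_2(u)=\sum_z\Big\{ab-\frac{f\hat q}{2}a(a-1)-\frac{b(b-1)}{2f\hat q}\Big\}(z)\,u(z). \tag{3.2}$$
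Quadratic statistics of this type are used in closeness testing (Chan et al., 2014).

Take $\hat O=\hat O_1$ if $\lambda\le N/n$, and $\hat O=\hat O_2$ otherwise. With $\mathcal W=\{w:\|w\|_{\mathcal H}\le M_1,\ w\ge1\}$, solve the convex problem suggested by (2.1):
$$\hat\omega\in\arg\min_{w\in\mathcal W}\ \sup_{\|u\|_{\mathcal H}\le1}\Big|\hat O(wu)-\sum_{i\in B}u(x_i)\Big|,\qquad
\hat Y=\frac1N\sum_{i\in A}\hat\omega(x_i)y_i. \tag{3.3}$$

**Remark 1.** The weights lie in $[1,\kappa M_1]$ and do not use the response, so one set can serve several survey variables. No pair of records is classified as a match. The value of $\lambda$ is used only to choose between (3.1) and (3.2).

## 4 Asymptotic theory

Define
$$R(N,n,\lambda)=\inf_{\tilde Y}\sup E|\tilde Y-\bar Y_N|,\qquad
\eta=\min\Big\{1,\frac{\lambda}{\sqrt n},\frac{\sqrt{N\lambda}}{n}\Big\}.$$
The supremum is over all laws satisfying A1–A4. The infimum is over all estimators based on Table 1, which may use $N,n,\lambda$ and $M$. Note that $\eta\ge n^{-1/2}$.

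The lower bound rests on the effect of one additional true match. Let $\Lambda_1,\dots,\Lambda_k$ be independent with density $\varphi(t)=30(t-1)^2(2-t)^2$ on $[1,2]$. Put $S=\sum_j\Lambda_j$ and $p_j=\Lambda_j/S$. Given $\Lambda$, draw independent multinomial vectors $\mathbf u,\mathbf w,\mathbf v$ with probabilities $p$ and sizes $U,W,V$. These represent units in $A$ only, in $B$ only, and in both samples. Let $Q_{U,W,V}$ be the unconditional law of $(\mathbf u+\mathbf v,\mathbf w+\mathbf v)$.

**Lemma 1.** *There is an absolute constant $C$ such that, for $k,U,W\ge1$ and $V\ge0$,*
$$\|Q_{U-1,W-1,V+1}-Q_{U,W,V}\|_1\le\frac CU\Big\{\frac{k^2}{W}+k\Big(1+\frac VW\Big)\Big\}^{1/2}.$$

For fixed $p$, the second-moment calculation gives $\{(k-1)/(UW)\}^{1/2}$. Lemma 1 improves on this by integrating by parts in the prior, a device familiar from the van Trees inequality (Gill and Levit, 1995). Its proof is in Section S2.

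**Theorem 1.** *There are absolute constants $c,c_0>0$ and a constant $M_0=M_0(d,l)$ such that, if $M\ge M_0$, $1\le n\le c_0N$ and $1\le\lambda\le N$, then*
$$R(N,n,\lambda)\ge c\,\eta.$$

In the proof, given in Section S3, $m$ and $q$ are known and $(\pi_A,\pi_B)$ ranges over a known one-parameter family. The loss is caused by the unknown covariate frequencies.

For the upper bound we add a condition on the reference sample size.

* **A5.** $n\le N^\gamma$ for a fixed $\gamma<(2l+1)/(2l+2)$.

Every $\gamma<3/4$ is admissible for all $l$ and $d$. From now on, $C$ denotes constants depending only on $(d,l,M,\gamma)$. For a linear functional $T$, write $\|T\|_*=\sup_{\|u\|_{\mathcal H}\le1}|T(u)|$.

**Lemma 2.** *Under A1–A5, there is an event $\mathcal E$ with $\mathrm{pr}(\mathcal E^c)\le C/N$ such that*

*(a) $E(\|\hat O_1-O\|_*1_{\mathcal E})\le C\lambda\sqrt n$;*

*(b) $E(\|\hat O_2-O\|_*1_{\mathcal E})\le C\sqrt{N\lambda}$ whenever $N/n\le\lambda\le n^2/N$.*

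**Theorem 2.** *Under A1–A5, the weights and the estimator in (3.3) satisfy*
$$E\sup_{\|v\|_{\mathcal H}\le1}\Big|\frac1N\sum_{i\in A}\hat\omega(x_i)v(x_i)-\frac1N\sum_{i=1}^Nv(x_i)\Big|\le C\eta,
\qquad E|\hat Y-\bar Y_N|\le C\eta.$$

These results are proved in Sections S4 and S5. The first inequality says that the weights calibrate uniformly to the unobserved population.

**Corollary 1.** *Let $M\ge M_0$, and let $n\to\infty$ subject to A5. Then $R(N,n,\lambda)\asymp\eta$ uniformly in $1\le\lambda\le N$. In particular,*

*(a) $R=O(n^{-1/2})$ if and only if $\lambda=O(1)$;*

*(b) $R\to0$ if and only if $\lambda=o\{\max(\sqrt n,n^2/N)\}$.*

Consistency therefore survives when the proportion of true matches among tied pairs is polynomially small. For comparison, we record the benchmark with design weights. Its upper bound is essentially the rate of Wang et al. (2022), and its lower bound is a routine two-point argument; see Section S6.

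**Proposition 1.** *Let $M\ge M_0$ and $1\le n\le c_0N$. If $\pi_B(x_i)$ is also observed for $i\in B$, the minimax risk under A1–A4 is of order $n^{-1/2}$ for every $\lambda$. This remains true if identifiers are observed too.*

**Remark 2.** The first estimator also covers fixed-size designs. Suppose that, given the frame, $B$ is drawn independently of $A$ and the responses, with inclusion probabilities $\pi_B(x_i)$ and nonpositively correlated indicators. Negatively associated designs, as used by Wang et al. (2022), have this correlation property. With the other assumptions unchanged, (3.3) with $\hat O_1$ has risk at most $C\min(1,\lambda/\sqrt n)$; see Section S5.

## 5 Concluding remarks

Under A1–A5, a second non-probability sample can replace the reference probability sample, and Corollary 1 gives the exact price in terms of ties. The result requires conditionally independent selection and covariates recorded identically in both files. It concerns orders of magnitude, and we give no limiting distribution or numerical study. Theorem 1 holds beyond A5, but we have not determined the minimax rate when $n$ is that close to $N$.

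# Supplementary Material

## S1 Properties of the RKHS

For a probability measure $P$ on $\mathcal X$ and $0<\rho\le1$, put
$$\|v\|_\rho^2=\int v^2\,dP+\rho\|v\|_{\mathcal H}^2,\qquad
K_\rho(x)=\sup_{\|v\|_\rho\le1}v(x)^2\le\kappa^2/\rho,$$
and let $D(\rho)=\rho^{-1/(2l)}\log^{d-1}(e/\rho)$. The following facts are of a standard type; compare Nguyen and Sickel (2017) and Lin (2000). We include a proof because $P$ will be discrete.

**Lemma S1.** *(a) $\|uv\|_{\mathcal H}\le C\|u\|_{\mathcal H}\|v\|_{\mathcal H}$. Moreover, $\|1/u\|_{\mathcal H}$ is bounded on each $\mathcal G(M)$.*

*(b) $\int K_\rho\,dP\le CD(\rho)$, uniformly in $P$.*

*Proof.* (a) Take smooth functions $u_1,\dots,u_r$ and multi-indices with $\sum_s\alpha^{(s)}\le(l,\dots,l)$. The sets $J_s=\{j:\alpha_j^{(s)}=l\}$ are disjoint. Let $h_s$ be the supremum of $|\partial^{\alpha^{(s)}}u_s|$ over the coordinates outside $J_s$. Applying $\sup g^2\le2\int_0^1(g^2+g'^2)$ in each such coordinate gives $\|h_s\|_{L^2}\le C\|u_s\|_{\mathcal H}$. The $h_s$ depend on disjoint coordinates, so
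$$\Big\|\prod_s\partial^{\alpha^{(s)}}u_s\Big\|_{L^2}\le\prod_s\|h_s\|_{L^2}\le C^r\prod_s\|u_s\|_{\mathcal H}.$$
The Leibniz and chain rules give both claims for smooth functions. They extend to $\mathcal H$ by approximation.

(b) Define $\Sigma$ on $\mathcal H$ by $\langle v,\Sigma v\rangle_{\mathcal H}=\int v^2dP$. Then $\int K_\rho dP$ is the trace of $\Sigma(\Sigma+\rho)^{-1}$. This operator is bounded above by both $I$ and $\Sigma/\rho$.

In one dimension, let $\mathcal Z_j$ consist of the functions vanishing at all multiples of $1/(l2^j)$. The spaces $\mathcal V_0=\mathcal Z_0^\perp$ and $\mathcal V_j=\mathcal Z_{j-1}\ominus\mathcal Z_j$ decompose $W^{l,2}$ orthogonally, and $\dim\mathcal V_j\le l2^j+1$. Rolle's theorem on dyadic intervals gives $\|v\|_\infty\le2^{-j(l-1/2)}\|v^{(l)}\|_{L^2}$ for $v\in\mathcal Z_j$. Hence the kernel of $\mathcal V_j$ is at most $C2^{-(2l-1)j}$ on the diagonal.

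A tensor product of these spaces whose indices sum to $t$ has dimension at most $C2^t$ and kernel diagonal at most $C2^{-(2l-1)t}$. There are at most $(t+1)^{d-1}$ such products. Taking the trace block by block gives
$$\int K_\rho\,dP\le C\sum_{t\ge0}(t+1)^{d-1}\min\{2^t,\rho^{-1}2^{-(2l-1)t}\}\le CD(\rho).\qquad\square$$

Part (a) also gives
$$\|wv\|_\rho\le C\|w\|_{\mathcal H}\|v\|_\rho. \tag{S1.1}$$
For fixed points $z_j$ and independent centered variables $\xi_j$, expanding a squared Hilbert norm gives
$$E\sup_{\|v\|_{\mathcal H}\le1}\Big|\sum_j\xi_jv(z_j)\Big|^2\le\kappa^2\sum_jE\xi_j^2, \tag{S1.2}$$
$$E\sup_{\|v\|_\rho\le1}\Big|\sum_j\xi_jv(z_j)\Big|^2=\sum_jK_\rho(z_j)E\xi_j^2. \tag{S1.3}$$

## S2 Proof of Lemma 1

Take as reference the joint law of $(\Lambda,\mathbf u,\mathbf w,\mathbf v)$ with sizes $U,W,V$. Modify it by forcing the last draw counted in $\mathbf w$ to equal the last draw counted in $\mathbf u$. The observed counts then have law $Q_{U-1,W-1,V+1}$. By the multinomial formula, the density of the modified joint law is
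$$L=\sum_jp_j\frac{u_j}{Up_j}\frac{w_j}{Wp_j}=\frac1{UW}\sum_j\frac{u_jw_j}{p_j}.$$
Let $\mathcal C$ be the $\sigma$-field generated by $(\mathbf u,\mathbf w,\mathbf v)$. The distance in the lemma is at most $E|E(L\mid\mathcal C)-1|$.

Put $t_j=u_j+w_j+v_j$, $T=U+W+V$ and
$$\psi_j=1+\Lambda_j\varphi'(\Lambda_j)/\varphi(\Lambda_j).$$
The $\psi_j$ are independent, and $E\psi_j^2$ is a finite absolute constant.

The conditional density of $\Lambda$ given $\mathcal C$ is proportional to $S^{-T}\prod_j\Lambda_j^{t_j}\varphi(\Lambda_j)$. Multiply it by $S$, differentiate in $\Lambda_j$, and integrate. The integral is zero because $\varphi(1)=\varphi(2)=0$. This gives
$$E\Big(\frac{t_j-1+\psi_j}{p_j}\,\Big|\,\mathcal C\Big)=T-1. \tag{S2.1}$$
Now $u_j=(t_j-1+\psi_j)-\psi_j-(w_j-1+v_j)$. By (S2.1), $E(L\mid\mathcal C)=E(L'\mid\mathcal C)$, where
$$UWL'=W(T-1)-L_1-L_2,\qquad L_1=\sum_j\frac{w_j\psi_j}{p_j},\qquad L_2=\sum_j\frac{w_j(w_j-1+v_j)}{p_j}.$$
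Since $EL'=EL=1$, the distance is at most $\mathrm{var}(L')^{1/2}$.

Given $\Lambda$, the variable $L_1$ has mean $W\sum_j\psi_j$ and variance at most $W\sum_j\psi_j^2/p_j$. Since $p_j\ge1/(2k)$,
$$\mathrm{var}(L_1)\le C(W^2k+Wk^2).$$

The variable $L_2$ sums $h(Z,Z')=1\{Z=Z'\}/p_Z$ over ordered pairs of distinct draws, the first counted in $\mathbf w$ and the second in $\mathbf w$ or $\mathbf v$. Given $\Lambda$, this kernel has variance $k-1$, and it has mean one conditionally on either argument. Terms belonging to different unordered pairs are therefore conditionally uncorrelated. The conditional mean of $L_2$ is constant, so
$$\mathrm{var}(L_2)=\{2W(W-1)+WV\}(k-1).$$
Thus $\mathrm{var}(L')\le C(UW)^{-2}\{Wk^2+W(W+V)k\}$, as required. $\square$

## S3 Proof of Theorem 1

*Construction.* We may assume $f\le1/4$. Let $\mathcal X_-$ and $\mathcal X_+$ be the parts of $\mathcal X$ where the first coordinate is at most $1/3$ and at least $2/3$. Fix a smooth function $s$ with $|s|\le1$ and $s=\pm1$ on $\mathcal X_\pm$. Choose $k=\lceil2N/\lambda\rceil\le3N/\lambda$ points in each part, and draw independent probability vectors $p^+,p^-$ from the prior of Lemma 1.

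For $0\le\tau\le1/4$, let $F$ give mass $(1\pm\tau)p_j^\pm/2$ to the $j$th point of $\mathcal X_\pm$. Set
$$m=s,\qquad \pi_A=\frac1{2(1+\tau s)},\qquad \pi_B=\frac f{1+\tau s}.$$
Given $x_i$, let $\delta_{A,i}$, $\delta_{B,i}$ and a standard normal $\epsilon_i$ be independent. Assumptions A1–A3 hold for $M\ge M_0(d,l)$. Assumption A4 holds because $p_j^\pm\le2/k$. Moreover, $Ey_i=\tau$ for every $p^\pm$.

Classify each unit as unobserved, or by its part and the samples containing it. The probabilities of these seven types do not depend on $p^\pm$:

| Type | Probability | Bound |
|---|---|---|
| In $\mathcal X_\pm$, both samples | $\theta_\pm=f/\{4(1\pm\tau)\}$ | $\le f/3$ |
| In $\mathcal X_\pm$, $A$ only | $1/4-\theta_\pm$ | $\ge1/6$ |
| In $\mathcal X_\pm$, $B$ only | $f/2-\theta_\pm$ | $\ge f/6$ |
| Unobserved | $1/2-f+\theta_++\theta_-$ | $\ge1/4$ |

Let $P_\tau$ be the law of the counts $\{a(z),b(z)\}$, averaged over $p^\pm$. Given the counts, the observed responses have a law free of the parameters. It therefore suffices to compare the laws $P_\tau$.

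*The derivative of $P_\tau$.* Given $p^\pm$, the count vector is a sum of $N$ independent contributions with a common law $\mu_\tau$. Let $\nu_{AB}^\pm,\nu_A^\pm,\nu_B^\pm,\nu_0$ be the laws of a contribution given its type. The last is the point mass at zero. Differentiation in $\tau$ gives
$$P_\tau'=N\,E_p\{\mu_\tau^{*(N-1)}*\mu_\tau'\},$$
where $*$ denotes convolution, $|\theta_\pm'|\le f$, and
$$\mu_\tau'=\sum_\pm\theta_\pm'\big\{(\nu_{AB}^\pm-\nu_A^\pm*\nu_B^\pm)+(\nu_A^\pm-\nu_0)*(\nu_B^\pm-\nu_0)\big\}. \tag{S3.1}$$
Fix one sign and omit it from the notation.

For the first term in (S3.1), condition on the types of the other $N-1$ units. In the chosen part, let $U-1$, $W-1$ and $V$ count those in $A$ only, in $B$ only and in both samples. Averaging over the prior gives the difference in Lemma 1, multiplied by a probability law for the other part. The multinomial formula and the table give
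$$EU^{-2}\le2E\frac1{U(U+1)}\le\frac{72}{N^2},\qquad EW^{-1}\le\frac6n,\qquad E\frac VW\le\frac{f/3}{f/6}=2.$$
By Lemma 1 and the Cauchy–Schwarz inequality,
$$\big\|E_p\{\mu_\tau^{*(N-1)}*(\nu_{AB}-\nu_A*\nu_B)\}\big\|_1\le\frac CN\Big(\frac k{\sqrt n}+\sqrt k\Big). \tag{S3.2}$$

For the second term, fix $p^\pm$ and consider a type with probability $\beta$ and contribution law $\nu$. Among $j+1$ independent units, force a uniformly chosen one to have this type. The new joint law has density equal to the number of units of that type divided by $(j+1)\beta$. Consequently,
$$\|\mu_\tau^{*j}*\nu-\mu_\tau^{*(j+1)}\|_1\le\{(j+1)\beta\}^{-1/2}.$$
With $j=\lfloor(N-1)/2\rfloor$, this yields
$$\|\mu_\tau^{*j}*(\nu_A-\nu_0)\|_1\le CN^{-1/2},\qquad \|\mu_\tau^{*j}*(\nu_B-\nu_0)\|_1\le Cn^{-1/2}.$$
The norm is submultiplicative under convolution, so
$$\|\mu_\tau^{*(N-1)}*(\nu_A-\nu_0)*(\nu_B-\nu_0)\|_1\le C(Nn)^{-1/2}. \tag{S3.3}$$
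Combining (S3.1)–(S3.3), we obtain an absolute constant $C_1\ge4$ such that
$$\|P_\tau'\|_1\le C\Big(\frac{\sqrt n}{\lambda}+\frac n{\sqrt{N\lambda}}+1\Big)\le\frac{C_1}{\eta}.$$

*Conclusion.* Take $\tau=\eta/C_1$. Then $\|P_\tau-P_0\|_1\le1$, so the two laws of the data have common mass at least $1/2$. For any estimator,
$$E_0|\tilde Y|+E_\tau|\tilde Y-\tau|\ge\tau/2.$$
Under every law in the construction, $E|\bar Y_N-Ey_1|\le(2/N)^{1/2}$. Hence $R\ge\tau/4-(2/N)^{1/2}$. Since $\tau\ge1/(C_1\sqrt n)$, this is at least $\tau/8$ when $c_0$ is small enough. $\square$

## S4 Proof of Lemma 2

*Preliminaries.* Write $v_i=v(x_i)$ for any function $v$, so that $N_i=N(x_i)$ and $a_i=a(x_i)$. Put $\bar\lambda^2=N^{-1}\sum_iN_i^2$. Given $x_i$, the variable $N_i-1$ is binomial with mean at most $\lambda$. In particular, $Ee^{N_i}\le e^{3\lambda}$, and
$$EN_i\le2\lambda,\qquad E\bar\lambda^2\le5\lambda^2,\qquad E\max_iN_i\le3\lambda+\log N. \tag{S4.1}$$
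For a binomial variable $Z$ with mean $\mu$, expansion over pairs gives
$$\mathrm{var}\{Z(Z-1)\}\le2\mu^2+4\mu^3. \tag{S4.2}$$

Condition on the frame, and take $P$ in Section S1 to be its empirical distribution. Counts at distinct values are then independent. Let $\mathcal E$ be the event that
$$\frac1N\sum_{i\in A}v_i^2+\rho\|v\|_{\mathcal H}^2\ge\frac{\|v\|_\rho^2}{2M}\quad\text{for all }v\in\mathcal H,\ \rho\in[1/n,1]. \tag{S4.3}$$
It suffices to check $\rho=1/n$ and $v$ in the span of the $K(x_i,\cdot)$.

We use the following case of Tropp (2012, Theorem 1.1). Suppose independent positive semidefinite matrices of dimension at most $N$ have norms at most $r$, and their sum has mean $I$. Then the smallest eigenvalue of the sum is below $1/2$ with probability at most $Ne^{-1/(8r)}$.

Apply this in the inner product given by the expectation of the left side of (S4.3). That quadratic form dominates $\|v\|_\rho^2/M$. Each random summand has norm at most $\kappa^2f$, and the ridge term can be split into deterministic summands with the same bound. By A5,
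$$\mathrm{pr}(\mathcal E^c)\le Ne^{-1/(8\kappa^2f)}\le C/N.$$

*Part (a).* Let $\rho=1/n$. The normal equations for $\hat g$ are
$$\frac1N\sum_{i\in A}(a_i-1-\hat g_i)v_i=\frac1n\langle\hat g,v\rangle_{\mathcal H}\qquad(v\in\mathcal H). \tag{S4.4}$$
Taking $v=\hat g$ gives $N^{-1}\sum_{i\in A}\hat g_i^2+n^{-1}\|\hat g\|_{\mathcal H}^2\le\bar\lambda^2$. Thus $\|\hat g\|_{\mathcal H}\le\bar\lambda\sqrt n$, and $\|\hat g\|_\rho\le C\bar\lambda$ on $\mathcal E$.

For $\|u\|_{\mathcal H}\le1$, put $w=qu$, so that $\|w\|_{\mathcal H}\le C$. Since $\pi_B=fq\pi_A$, we have $\hat O_1(u)-O(u)=\sum_{j=1}^4T_j(u)$, where
$$\begin{aligned}
T_1(u)&=\sum_i(\delta_{B,i}-\pi_{B,i})(a_i-\hat g_i)u_i,\\
T_2(u)&=f\sum_{i\in A}(a_i-1-\hat g_i)w_i,\\
T_3(u)&=f\sum_z\big[N(z)\pi_A(z)\{a(z)-\pi_A(z)\}-a(z)\{a(z)-1\}\big]w(z),\\
T_4(u)&=f\sum_i(\delta_{A,i}-\pi_{A,i})\hat g_iw_i.
\end{aligned}$$

The first three terms are bounded directly.

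* Conditioning also on $A$ and using (S1.2) gives $E_X(\|T_1\|_*^21_{\mathcal E})\le Cn\bar\lambda^2$.
* By (S4.4), $T_2(u)=\langle\hat g,w\rangle_{\mathcal H}$, so $\|T_2\|_*\le C\bar\lambda\sqrt n$.
* The brackets in $T_3$ are independent and centered, with variances at most $CN(z)^3$. Hence $E_X\|T_3\|_*^2\le Cf^2N\bar\lambda^2\le Cn\bar\lambda^2$.

In $T_4$, the function $\hat g$ depends on the indicators. Compare it with the minimizer $g^\circ$ of
$$\frac1N\sum_i\pi_{A,i}\{(N_i-1)\pi_{A,i}-g_i\}^2+\frac1n\|g\|_{\mathcal H}^2.$$
This function depends only on the frame, and $\|g^\circ\|_\rho\le C\bar\lambda$ as above. By (S1.2), its contribution to $\|T_4\|_*$ has expectation at most $Cf\sqrt N\bar\lambda\le C\sqrt n\bar\lambda$.

Put $h=\hat g-g^\circ$, and let $\zeta_z$ be $a(z)\{a(z)-1-g^\circ(z)\}$ minus its conditional mean. Subtracting the normal equations for $g^\circ$ from (S4.4) gives
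$$\frac1N\sum_{i\in A}h_i^2+\frac1n\|h\|_{\mathcal H}^2=\frac1N\sum_z\zeta_zh(z).$$
Moreover,
$$\sum_zE_X\zeta_z^2\le C\sum_z\{N(z)^3+N(z)g^\circ(z)^2\}\le CN\bar\lambda^2.$$
By (S4.3), (S1.3) and $K_\rho\le\kappa^2n$, it follows that $E_X(\|h\|_\rho^21_{\mathcal E})\le Cf\bar\lambda^2$. Also, by (S1.3) and Lemma S1(b),
$$E_X\sup_{\|v\|_\rho\le1}\Big|\sum_i(\delta_{A,i}-\pi_{A,i})v_i\Big|^2\le CND(\rho).$$
Using (S1.1) and Cauchy–Schwarz, the contribution of $h$ to $E_X(\|T_4\|_*1_{\mathcal E})$ is at most
$$C\bar\lambda\sqrt n\,fD(1/n)^{1/2}.$$
The factor $fD(1/n)^{1/2}$ is bounded under A5, because $1+1/(4l)\le(2l+2)/(2l+1)$. Averaging over the frame with (S4.1) proves (a).

*Part (b).* Put $e_i=\delta_{B,i}-fq_i\delta_{A,i}$. Given the frame, these variables are independent and centered, with $E_Xe_i^2\le Cf$.

Let $\tilde O_2$ be (3.2) with the true $q$. Its coefficient at $z$ equals
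$$\sum_{i:x_i=z}\delta_{A,i}\delta_{B,i}-\frac1{2fq(z)}\sum_{i\ne j:\,x_i=x_j=z}e_ie_j.$$
This has mean $N(z)\pi_A(z)\pi_B(z)$ and variance at most $CN(z)^2$. By (S1.2) and (S4.1),
$$E\|\tilde O_2-O\|_*\le C\Big(E\sum_iN_i\Big)^{1/2}\le C\sqrt{N\lambda}. \tag{S4.5}$$

Now take $\rho=n^{-2l/(2l+1)}$ and $D=D(\rho)$, so that $1/n\le\rho\le D/n$. Put $\Delta=\hat q-q$. The definition of $\hat q$ gives
$$\frac1N\sum_{i\in A}\Delta_i^2\le\frac2n\sum_ie_i\Delta_i\le2Z_1\|\Delta\|_\rho,\qquad
Z_1=\sup_{\|v\|_\rho\le1}\Big|\frac1n\sum_ie_iv_i\Big|.$$
Here $E_XZ_1^2\le CD/n$ by (S1.3) and Lemma S1(b). Since $\|\Delta\|_{\mathcal H}\le2M_1$, inequality (S4.3) gives $\|\Delta\|_\rho^2\le C(Z_1^2+\rho)$ on $\mathcal E$. Hence
$$E_X(\|\Delta\|_\rho^21_{\mathcal E})\le CD/n. \tag{S4.6}$$

Define the centered variables $\xi_z=\{b(b-1)/f-fq^2a(a-1)\}(z)$. Direct calculation shows that
$$\hat O_2(u)-\tilde O_2(u)=\frac12\sum_z\xi_z\frac{u\Delta}{q\hat q}(z)-\frac f2\sum_z\Big\{a(a-1)\frac{u\Delta^2}{\hat q}\Big\}(z). \tag{S4.7}$$
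Let $N_*=\max(1/f,\max_iN_i)$. By (S4.2),
$$E_X\xi_z^2\le C\{N(z)^2+fN(z)^3\}\le CfN_*^2N(z).$$
Thus $Z_2=\sup_{\|v\|_\rho\le1}|\sum_z\xi_zv(z)|$ satisfies $E_XZ_2^2\le CnN_*^2D$. By Lemma S1(a), (S1.1) and (S4.7),
$$\|\hat O_2-\tilde O_2\|_*\le CZ_2\|\Delta\|_\rho+CnN_*\|\Delta\|_\rho^2.$$
By (S4.6), the conditional expectation of this bound times $1_{\mathcal E}$ is at most $CN_*D$.

Finally, $1/f\le\lambda$ and (S4.1) give $EN_*\le C\lambda\log(eN)$. The condition $\lambda\le n^2/N$ gives $\lambda\le f\sqrt{N\lambda}$. Therefore
$$E(\|\hat O_2-\tilde O_2\|_*1_{\mathcal E})\le C\sqrt{N\lambda}\,\frac{n^{(2l+2)/(2l+1)}\log^d(eN)}{N}\le C\sqrt{N\lambda}$$
by A5. Together with (S4.5), this proves (b). $\square$

## S5 Proofs of Theorem 2, Corollary 1 and Remark 2

Let $\Gamma$ be the supremum in Theorem 2. The weights are bounded, so $\Gamma\le C$ always. This gives the first assertion when $\eta=1$.

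If $\eta<1$, then either $\lambda\le N/n$ and $n\eta=\lambda\sqrt n$, or $N/n<\lambda<n^2/N$ and $n\eta=\sqrt{N\lambda}$. Define
$$Z=\|\hat O-O\|_*+\sup_{\|u\|_{\mathcal H}\le1}\Big|\sum_i(\delta_{B,i}-\pi_{B,i})u_i\Big|.$$
In both cases, Lemma 2 and (S1.2) give $E(Z1_{\mathcal E})\le Cn\eta$.

By (2.1) and Lemma S1(a), for all $w\in\mathcal W$ and $\|u\|_{\mathcal H}\le1$,
$$\Big|\hat O(wu)-\sum_{i\in B}u_i-O\{(w-\omega)u\}\Big|\le CZ.$$
Since $\omega\in\mathcal W$, the minimizing property of $\hat\omega$ implies $|O\{(\hat\omega-\omega)u\}|\le CZ\|u\|_{\mathcal H}$ for every $u$. Taking $u=fv/\pi_B$ gives
$$\sup_{\|v\|_{\mathcal H}\le1}\Big|\frac1N\sum_i(\pi_{A,i}\hat\omega_i-1)v_i\Big|\le\frac{CZ}{n}.$$
The products $\hat\omega v$ lie in a fixed ball of $\mathcal H$. By (S1.2), replacing $\pi_{A,i}$ with $\delta_{A,i}$ therefore costs at most $CN^{-1/2}$ in expectation. The event $\mathcal E^c$ contributes at most $C/N$. Hence $E\Gamma\le C\eta$.

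For the second assertion,
$$|\hat Y-\bar Y_N|\le M\Gamma+\frac{M_1}{N}\sup_{\|v\|_{\mathcal H}\le1}\Big|\sum_i\delta_{A,i}\epsilon_iv_i\Big|+\frac1N\Big|\sum_i\epsilon_i\Big|. \tag{S5.1}$$
By A1, A2 and (S1.2), the last two terms have expectation at most $CN^{-1/2}$. This proves Theorem 2.

Under the conditions of Corollary 1, $N/n\to\infty$, so both theorems eventually apply. Part (a) follows from $\sqrt n\,\eta=\min\{\sqrt n,\lambda,(\lambda N/n)^{1/2}\}$. Part (b) holds because $\eta\to0$ exactly when $\min(\lambda/\sqrt n,\lambda N/n^2)\to0$.

For Remark 2, split a vector $(t_i)$ into its positive and negative parts. Nonpositive correlations give
$$\mathrm{var}\Big(\sum_i\delta_{B,i}t_i\Big)\le2\sum_i\pi_{B,i}t_i^2.$$
Summing over an orthonormal basis of $\mathcal H$ yields (S1.2), with an extra factor two, for sums involving $\delta_{B,i}-\pi_{B,i}$. When $\hat O=\hat O_1$, the law of $B$ enters the proof only through this inequality, in $T_1$ and in the second term of $Z$. $\square$

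## S6 Proof of Proposition 1

For the upper bound, choose $w\in\mathcal W$ to minimize
$$\sup_{\|v\|_{\mathcal H}\le1}\frac1N\Big|\sum_{i\in A}w_iv_i-\sum_{i\in B}v_i/\pi_{B,i}\Big|.$$
By (S1.2), both $N^{-1}\sum_{i\in A}\omega_iv_i$ and $N^{-1}\sum_{i\in B}v_i/\pi_{B,i}$ approximate $N^{-1}\sum_iv_i$ with expected uniform error at most $Cn^{-1/2}$. The minimizer therefore has $E\Gamma\le Cn^{-1/2}$, and (S5.1) applies.

For the lower bound, modify the construction of Section S3 by making $F$ uniform within each of $\mathcal X_\pm$ and setting $\pi_B=f$. Reveal the identifiers and sample memberships of all observed units. Given its type, a unit's record has a law free of $\tau$. The only type probabilities depending on $\tau$ are those for $B$ only, which equal $f(1\pm2\tau)/4$.

The chi-squared divergence from $\tau=0$ is thus $2f\tau^2$ per unit, and the total Kullback–Leibler divergence is at most $2n\tau^2$. For $\tau=1/(4\sqrt n)$, Pinsker's inequality bounds the total variation distance by $1/4$. The last step of Section S3 then gives risk at least $\tau/8$. $\square$
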